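\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{P_{\rm data}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Distance from Noise to Data:\\ A Doubly Logarithmic Law in Diffusion Latent Spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denoising posteriors of a diffusion model form a cone, the latent spacetime, which carries a Fisher--Rao metric. For data on a manifold, both the loss floor and the length of the ray from pure noise to a data point grow like $\log\lambda$ in the signal-to-noise ratio $\lambda$. We ask how far apart the two ends of that ray are, and find that the distance can be exponentially smaller. For the translates of a periodic signal with $m\ge3$ harmonics, it equals $\frac{\pi}{\log(m-1)}\log\log\lambda+O(1)$. For a generic manifold of high codimension exactly two rates occur: $\log\log\lambda$ if some empty ball or half-space osculates the data at a point, and $\log\lambda$ otherwise. We also prove a lower bound for every compact analytic manifold, with the best possible constant in terms of its order of contact with empty balls. The short paths repeatedly move the posterior between distant data points, whereas among paths that stay near the data the ray is optimal up to an additive constant. The same mechanism keeps the diffusion edit distance bounded as the noise vanishes. For band-limited signals it tends to $\pi$ for every pair of distinct data points.
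\end{abstract}

\section{Introduction}

A diffusion model \cite{Ho,Song} attaches to each noisy state and noise level a posterior over clean data. These posteriors form an exponential family, and their Fisher--Rao metric turns latent spacetime into a geometric object \cite{Karczewski,Lobashev}. Karczewski et al.\ \cite{Karczewski} compute its geodesics numerically, observe that they resemble sampling trajectories, and use their length to define an edit distance between data points. Raju and Zhang \cite{RajuZhang} show that the spatial trace of the same metric integrates to the floor of the denoising loss. They describe latent spacetime as a cone whose apex is pure noise and whose radial coordinate is the signal-to-noise ratio (SNR) $\lambda$. For data on a $k$-dimensional manifold, the floor diverges like $\frac k2\log\lambda$.

The floor is accumulated along the corruption, so it does not tell us whether the cone contains a shorter route. Let $D_y(\lambda)$ be the Fisher--Rao distance from the apex to the data point $y$ observed at SNR $\lambda$. How fast does it grow? The ray itself has length $\sqrt{k/2}\,\log\lambda+O(1)$. For isotropic Gaussian data the cone is a piece of hyperbolic space, and no path improves on the ray by more than a constant.

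On curved data the answer can be very different. For the translates of a periodic signal with $m\ge3$ harmonics, and for their analogues on spheres of every dimension, we prove
\begin{equation}\label{eq:intro1}
D_y(\lambda)=\frac{\pi}{\log(m-1)}\,\log\log\lambda+O(1).
\end{equation}
The distance is thus proportional to the \emph{logarithm} of the loss floor, with a coefficient that does not involve the dimension.

The cause is a ball that contains no data and touches the manifold at two points, to order $2r$ at $p$ and to order $2$ at $q$. Observing its centre at SNR $N$ confines the posterior to width $N^{-1/(2r)}$ near $p$, but to width $N^{-1/2}$ near $q$. A posterior held at $p$ with width $\lambda^{-1/2}$ therefore barely changes while $N$ is raised almost to $\lambda^r$. Its mass can then be moved to $q$ at cost $\pi$, the Fisher--Rao length of the Bernoulli family. Each such hop multiplies $\log\lambda$ by about $r$.

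This mechanism also sets the limit. If $2R$ is the highest order to which an empty ball or half-space touches the data, and $2\le R<\infty$, then
\begin{equation}\label{eq:intro2}
D_y(\lambda)\ge\frac{\pi}{\log R}\,\log\log\lambda-O(1),
\end{equation}
and for every such $R$ the bound is attained by a curve in $\R^3$. For a generic manifold of sufficiently high codimension, $R$ alone decides the rate:
\begin{equation}\label{eq:intro3}
D_y(\lambda)\asymp
\begin{cases}\log\lambda,&R=1,\\ \log\log\lambda,&R\ge2.\end{cases}
\end{equation}

Section~\ref{sec:setting} sets up the geometry and treats paths that stay near the data. Section~\ref{sec:hops} constructs the shortcuts, and Section~\ref{sec:lower} proves Eq.~\eqref{eq:intro2}. Section~\ref{sec:main} combines the two to obtain Eqs.~\eqref{eq:intro1} and \eqref{eq:intro3}. Section~\ref{sec:consequences} draws consequences for edit distances and high-dimensional data, and Section~\ref{sec:discussion} reviews earlier work and limitations.

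\section{Latent Spacetime over a Data Manifold}\label{sec:setting}

We first describe latent states as functions on the data manifold. We then show that the ray cannot be beaten locally, and define the invariant that controls whether it can be beaten globally.

\subsection{Potentials and lengths}

Throughout, $M\subset\R^d$ is a compact connected smooth submanifold of dimension $k\ge1$ without boundary, and $\Pd$ has a smooth positive density on $M$. Under the corruption $x\sim\mathcal N(\alpha_ty,\sigma_t^2I)$, the posterior of $y$ is proportional to $e^{\theta\cdot y-\beta|y|^2/2}\Pd(dy)$, where $\beta=\alpha_t^2/\sigma_t^2$ and $\theta=\beta x/\alpha_t$. Accordingly, a \emph{potential} is the restriction $f$ to $M$ of a function
\begin{equation}\label{eq:Q}
Q(y)=\tfrac\beta2|y|^2-\theta\cdot y+\text{const},\qquad\beta\ge0 .
\end{equation}
Its posterior is $P_f=Z_f^{-1}e^{-f}\Pd$, with density $\varphi_f$ relative to the volume of $M$. Potentials form a closed convex cone in a finite-dimensional space. In particular, every derivative of $f$ is bounded by a constant times $\|f\|:=\max f-\min f$.

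The Fisher--Rao length of a piecewise smooth path $(f_s)$ is
\[
\int\Var_{f_s}(\dot f_s)^{1/2}\,ds ,
\]
and $\dist(f,h)$ is the infimum of the lengths of paths from $f$ to $h$. The metric extends smoothly to $\beta=0$, so including that boundary changes no distance. Latent states with the same posterior are at distance zero. With $f_x=\frac12|\cdot-x|^2$, our object is
\[
D_y(\lambda):=\dist(0,\lambda f_y),\qquad y\in M .
\]

We use two standard facts. Along a path, $\frac{d}{ds}\E_{f_s}\psi=-\Cov_{f_s}(\psi,\dot f_s)$ for bounded $\psi$. Also, $f\mapsto2\sqrt{\varphi_f}$ preserves lengths and maps into a sphere of radius $2$ in $L^2(M)$, so
\begin{equation}\label{eq:hellinger}
\dist(f,h)\ge2\arccos B(f,h)\ge\pi-\pi B(f,h),\qquad B(f,h):=\int_M\sqrt{\varphi_f\varphi_h}.
\end{equation}

Positive constants $c,C$ may depend on the data and on fixed auxiliary potentials, but never on $\lambda$, which is always large. We write $\asymp$ for two-sided bounds with such constants, and $\rho_p(y)=|y-p|$.

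\subsection{The ray is optimal near the data}

Fix a closed tubular neighbourhood $\mathcal T$ of $M$, thin enough that $f_x$ has a unique and nondegenerate minimum on $M$ for every $x\in\mathcal T$.

\begin{proposition}[Paths in the tube]\label{prop:tube}
The ray from $0$ to $\lambda f_y$ has length $\sqrt{k/2}\,\log\lambda+O(1)$. Every path of the form $\lambda_sf_{x_s}$ with $x_s\in\mathcal T$ and the same endpoints has length at least $\sqrt{k/2}\,\log\lambda-C$.
\end{proposition}

\begin{proof}
Let $K(f)=D_{\rm KL}(P_f\|\Pd)$. For $f=\beta f_x$, Laplace's method gives, uniformly in $x\in\mathcal T$ and $\beta\ge1$,
\[
K(f)=\tfrac k2\log\beta+O(1),\qquad\Var_f(f)=\tfrac k2+O(\beta^{-1/2}).
\]
Integrating $\beta^{-1}\Var_f(f)^{1/2}$ gives the length of the ray. The two estimates also give $\Var_f(f)\le\frac k2+Ce^{-K/k}$ for all $\beta\ge0$. Since $\dot K=\Cov_f(f,\dot f)$, Cauchy--Schwarz bounds the length of the path below by $\int_0^{K(\lambda f_y)}(\frac k2+Ce^{-K/k})^{-1/2}dK=\sqrt{k/2}\,\log\lambda+O(1)$.
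\end{proof}

The formula for $\dot K$ is the one behind the radial information identity of \cite{RajuZhang}.

\subsection{Contact order}

If a potential has minimum $0$, then $\{Q<0\}$ is an open ball (possibly of radius zero) or half-space that misses $M$ and touches it at the zeros of the potential. The order of vanishing at each zero is even or infinite. Let $2R$ be the supremum of these orders over all nonconstant potentials with minimum $0$. We call $R$ the \emph{contact order} of $M$. Thus $R\ge2$ means that some empty ball or half-space osculates $M$ in all tangent directions at some point, without containing all of $M$ in its boundary.

If $M$ is real analytic, then $R<\infty$. Indeed, at each point some finite jet is injective on the finite-dimensional span of the potentials. Injectivity persists at nearby points, and $M$ is compact.

\section{Shortcuts Between Distant Data Points}\label{sec:hops}

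This section bounds the cost of one hop and then iterates it. A \emph{well} at $p\in M$ is a potential $a$ with $a\asymp\rho_p^2$ on $M$, such as $f_p$. For $p\ne q$ and an integer $r\ge1$, an \emph{$r$-link} from $p$ to $q$ is a potential $v$ with
\[
v\asymp\rho_p^{2r}\rho_q^2\quad\text{on }M .
\]
We say that two potentials \emph{match} at a common zero if their Hessians on $M$ agree there.

\subsection{One hop}

\begin{lemma}[A hop costs $\pi$]\label{lem:hop}
Let $a,b$ be wells at $p,q$, and let $u$ be a $1$-link between these points.
\begin{enumerate}
\item[(i)] We have $\dist(\lambda a,\lambda b)\le C$. The bound improves to $\pi+C/\log\lambda$ if $u$ matches $a$ at $p$ and $b$ at $q$.
\item[(ii)] Let $v$ be an $r$-link from $p$ to $q$ with $r\ge2$, and let $N=\lambda^r/\log\lambda$. Then $\dist(\lambda a,Nb)\le C$. The bound improves to $\pi+C/\log\lambda$ if $u$ matches $a$ at $p$ and $v$ matches $b$ at $q$.
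\end{enumerate}
The constants depend only on the data, on $r$, on a lower bound for $|p-q|$, and on the constants in the definitions of the wells and links.
\end{lemma}

\begin{proof}
In case (i) put $N=\lambda$ and $F=\lambda u$. In case (ii) put $F=\lambda u+Nv$. With $T=\log^2\lambda$, we follow three straight segments, each parametrized by $s\in[0,1]$:
\[
\lambda a\ \longrightarrow\ F+Ta\ \longrightarrow\ F+Tb\ \longrightarrow\ Nb .
\]
We need a moment bound. Suppose that $f\le C$ on $\{\rho_p\le\lambda^{-1/2}\}$ and $f\ge c\min(\lambda\rho_p^2,\log^2\lambda)$ on $M$. Then $Z_f\ge c\lambda^{-k/2}$, and for each $j$,
\begin{equation}\label{eq:moments}
\E_f\rho_p^j\le C_j\lambda^{k/2}\big(\lambda^{-(k+j)/2}+e^{-c\log^2\lambda}\big)\le C_j'\lambda^{-j/2}.
\end{equation}
Put $\kappa=3$ if the matching conditions hold, and $\kappa=2$ otherwise.

\emph{First segment.} On $U=\{\rho_p\le|p-q|/2\}$ we have $f_s\ge c\lambda\rho_p^2$, and outside $U$ we have $f_s\ge Ta\ge cT$. Also $f_s\le C$ where $\rho_p\le\lambda^{-1/2}$, so Eq.~\eqref{eq:moments} applies. In case (ii),
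\[
|\dot f_s|=|\lambda(u-a)+Nv+Ta|\le C\big(\lambda\rho_p^\kappa+N\rho_p^{2r}+T\rho_p^2\big).
\]
The speed is therefore at most $C(\lambda^{1-\kappa/2}+1/\log\lambda+T/\lambda)$. Case (i) is the same without the term $Nv$.

\emph{Third segment.} Case (i) is symmetric to the first segment. In case (ii), $f_s\asymp N\rho_q^2$ near $q$, and $f_s\ge Tb\ge c\log^2N$ elsewhere. So Eq.~\eqref{eq:moments} applies with $(q,N)$ in place of $(p,\lambda)$. Since $\dot f_s=N(b-v)-\lambda u-Tb$, the speed is at most $C(N^{1-\kappa/2}+\lambda/N)$.

\emph{Middle segment.} Let $\rho=\min(\rho_p,\rho_q)$. Here $f_s\ge c\lambda\rho^2$ and $Z_{f_s}\ge c\lambda^{-k/2}e^{-CT}$. Hence $P_{f_s}(\rho>\lambda^{-1/3})$ decays faster than every power of $\lambda$. Write
\[
\dot f_s=T(b-a)=\alpha\mathbf 1_U-Ta(q)+\eta,\qquad\alpha=T\big(b(p)+a(q)\big)>0 .
\]
Then $|\eta|\le CT\rho$, so $(\E_{f_s}\eta^2)^{1/2}\le\varepsilon:=CT\lambda^{-1/3}$. The mass $w=P_{f_s}(U)$ satisfies
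\[
-\dot w=\Cov(\mathbf 1_U,\dot f_s)\ge\alpha w(1-w)-\varepsilon\sqrt{w(1-w)} .
\]
Consequently the speed is at most
\[
\alpha\sqrt{w(1-w)}+\varepsilon\le\frac{-\dot w}{\sqrt{w(1-w)}}+2\varepsilon .
\]
As $\int_0^1dw/\sqrt{w(1-w)}=\pi$, this segment has length at most $\pi+2\varepsilon$. Adding the three lengths proves the lemma.
\end{proof}

\subsection{Iterating the hop}

The upper and lower bounds use the same recursion. Fix $r\ge2$ and $\gamma\in\R$, and let $\Psi(x)=x^r(\log x)^\gamma$. Choose $x_*$ so large that $\Psi$ is increasing and $\Psi(x)\ge x^{3/2}$ for $x\ge x_*$. Every $x\ge x_*$ then lies on an orbit $x_{n+1}=\Psi(x_n)$ with $x_0\in[x_*,\Psi(x_*)]$. Uniformly over these orbits,
\begin{equation}\label{eq:count}
\log\log x_n=n\log r+O(1),\qquad\sum_n\frac1{\log x_n}=O(1).
\end{equation}
Both claims hold because $L_n=\log x_n$ grows geometrically and $\log L_{n+1}-\log L_n=\log r+O(L_n^{-1}\log L_n)$.

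\begin{proposition}[Two opposite links]\label{prop:ladder}
Let $r\ge2$, let $v$ be an $r$-link from $p$ to $q$, and let $v'$ be an $r$-link from $q$ to $p$. Suppose that $v'$ matches a well $a$ at $p$ and that $v$ matches a well $b$ at $q$. Then
\[
D_p(\lambda)\le\frac{\pi}{\log r}\log\log\lambda+C .
\]
\end{proposition}

\begin{proof}
The sum $u=v+v'$ is a $1$-link matching both wells, so the sharp form of Lemma~\ref{lem:hop}(ii) applies in both directions. Take $\gamma=-1$ and an orbit with $x_n=\lambda$. Start from $x_0a$ if $n$ is even and from $x_0b$ if $n$ is odd. Both are at bounded distance from $0$. Then $n$ alternating hops reach $\lambda a$ at total cost $n\pi+O(1)$, and Eq.~\eqref{eq:count} gives the value of $n$. Finally, the segment from $\lambda a$ to $\lambda f_p$ has bounded length by Eq.~\eqref{eq:moments}.
\end{proof}

\section{A Lower Bound from Posterior Overlap}\label{sec:lower}

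We now show that every path from noise to data visits a long sequence of posteriors, each nearly singular to the next. We first reduce the problem to an overlap estimate, and then derive that estimate from the contact order. In this section $R<\infty$, and potentials are normalized to have minimum $0$.

\subsection{Counting levels}

\begin{lemma}[Level crossing]\label{lem:levels}
Let $S$ be a continuous function of the potential with $S(\lambda f_y)\ge\lambda^c$ for large $\lambda$. Let $r\ge2$ and $\gamma\in\R$. Suppose that $B(f,h)\le C/\log x$ whenever $x$ is large, $S(h)=x$ and $S(f)=x^r(\log x)^\gamma$. Then $D_y(\lambda)\ge\frac{\pi}{\log r}\log\log\lambda-C$.
\end{lemma}

\begin{proof}
Fix an orbit of $\Psi$ with $x_0>S(0)$ large, and let $n$ be the last index with $x_n\le\lambda^c$. Any path from $0$ to $\lambda f_y$ meets the levels $S=x_0,\dots,x_n$, and its first visits occur in this order. By Eq.~\eqref{eq:hellinger}, its length is at least $\sum_{j<n}(\pi-C/\log x_j)$. Now apply Eq.~\eqref{eq:count}.
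\end{proof}

\subsection{Sublevel sets are thin}

For large $\|f\|$, define
\[
T_f=(\tfrac k2+2)\log\|f\|,\qquad\Omega_f=\{f\le T_f\}.
\]
If $p$ is a zero of $f$, then $f\le C\|f\|\rho_p^2$, so $Z_f\ge c\|f\|^{-k/2}$. This gives the first of the following bounds, and Cauchy--Schwarz on $\Omega_f$ and its complement gives the second:
\begin{equation}\label{eq:tail}
P_f(\Omega_f^c)\le C\|f\|^{-2},\qquad B(f,h)\le P_h(\Omega_f)^{1/2}+C\|f\|^{-1}.
\end{equation}
We measure the sharpness of a posterior by $W(h)=1+\int_M|\nabla\varphi_h|$. Writing $\varphi_h=e^{-\psi}$, integration by parts gives $\int|\nabla\psi|^2\varphi_h=\int(\Delta\psi)\varphi_h$. Therefore
\begin{equation}\label{eq:W}
W(h)\le C(1+\|h\|)^{1/2}.
\end{equation}
A \emph{box} is a relatively compact open rectangle in a chart of $M$, with coordinates $(t,z)\in I\times J\subset\R\times\R^{k-1}$. On a fixed box, $\sup_t\varphi_h\le|I|^{-1}\int_I\varphi_h\,dt+\int_I|\partial_t\varphi_h|\,dt$, so
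\begin{equation}\label{eq:sup}
\int_J\sup_{t\in I}\varphi_h(t,z)\,dz\le CW(h).
\end{equation}

\begin{lemma}[Thin sublevel sets]\label{lem:thin}
There are $\delta>0$ and finitely many boxes with the following property. For every nonconstant $f$, the set $\{f\le\delta\|f\|\}$ is covered by those boxes throughout which $\partial_t^{2j}f\ge\delta\|f\|$ for some $1\le j\le R$. Consequently, for all $h$ and all large $\|f\|$,
\begin{equation}\label{eq:thin}
P_h(\Omega_f)\le C\,W(h)\,\big(T_f/\|f\|\big)^{1/(2R)} .
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $\|f\|=1$. The pairs $(f,p)$ with $p\in M$ then form a compact set. If $f(p)=0$, the leading Taylor form of $f$ at $p$ is nonnegative, nonzero and of degree $2j\le2R$. Hence $\partial_t^{2j}f(p)>0$ in a suitable chart. This derivative stays bounded below on a box around $p$, for all nearby potentials. Finitely many such neighbourhoods cover the pairs with $f(p)=0$, and on the remaining compact set $f(p)$ is bounded below. This proves the first claim.

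For large $\|f\|$, the selected boxes cover $\Omega_f$. Suppose that $\Omega_f$ meets a line $I\times\{z\}$ of such a box in a set of length $L>0$. That set contains $2j+1$ points at mutual distance at least $cL$. The divided difference of $f$ at these points is at least $\delta\|f\|/(2j)!$ and at most $CT_fL^{-2j}$. So $L\le C(T_f/\|f\|)^{1/(2R)}$, which is the classical sublevel set estimate \cite{CCW}. Integrating over $z$ with Eq.~\eqref{eq:sup} gives Eq.~\eqref{eq:thin}.
\end{proof}

\begin{theorem}[Contact order bounds the distance]\label{thm:lower}
If $R=1$, then $D_y(\lambda)\asymp\log\lambda$ for every $y\in M$. If $2\le R<\infty$, then for every $y\in M$,
\[
D_y(\lambda)\ge\frac{\pi}{\log R}\log\log\lambda-C .
\]
For each integer $R\ge2$, some closed curve in $\R^3$ of contact order $R$ has a point at which equality holds up to $O(1)$.
\end{theorem}

\begin{proof}
Let $R\ge2$. If $\|h\|=x$ and $\|f\|=x^R(\log x)^{4R+1}$, then Eqs.~\eqref{eq:W} and \eqref{eq:thin} give $P_h(\Omega_f)\le C/\log^2x$. By Eq.~\eqref{eq:tail}, Lemma~\ref{lem:levels} applies with $S=\|\cdot\|$ and $r=R$. The extremal curves are constructed in Appendix~\ref{app:examples}.

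Let $R=1$. The ray gives the upper bound. On each line of a box selected by Lemma~\ref{lem:thin}, we have $\partial_t^2f\ge\tau^{-2}:=\delta\|f\|$. By the Brascamp--Lieb inequality \cite{BL}, the probability density $\chi\propto e^{-f}$ on that line has variance at most $\tau^2$. If $t_0$ is its mean, Cauchy--Schwarz with the weight $1+(t-t_0)^2/\tau^2$ gives $(\int\sqrt\chi)^2\le2\pi\tau$. Since $\varphi_f\asymp e^{-f}/Z_f$,
\[
\int_I\sqrt{\varphi_f\varphi_h}\,dt\le C\|f\|^{-1/4}\Big(\sup_t\varphi_h\Big)^{1/2}\Big(\int_I\varphi_f\,dt\Big)^{1/2}.
\]
Integrate in $z$, using Cauchy--Schwarz and Eqs.~\eqref{eq:W}--\eqref{eq:sup}. The region outside the selected boxes lies in $\Omega_f^c$ and contributes at most $C/\|f\|$. Thus $B(f,h)\le C(\|h\|/\|f\|)^{1/4}$ for $\|h\|\ge1$ and large $\|f\|$. By Eq.~\eqref{eq:hellinger}, multiplying $\|f\|$ by a suitable constant costs length at least $\pi/2$. Any path to $\lambda f_y$ must do so $c\log\lambda$ times.
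\end{proof}

\section{The Distance from Noise to Data}\label{sec:main}

We now bring the two sides together. For band-limited signals we determine the distance up to an additive constant, and for generic data we determine its order of growth.

\subsection{Band-limited signals}

Let $(Y_{j,l})_l$ be an orthonormal basis of the spherical harmonics of degree $j$ on $S^k$, and let $c_1,\dots,c_m$ be nonzero numbers. A manifold \emph{of bandwidth $m$} is the image of
\[
S^k\ni\xi\longmapsto\big(c_jY_{j,l}(\xi)\big)_{1\le j\le m,\;l}.
\]
It consists of the rotated copies of one axially symmetric signal. For $k=1$ it is, up to an isometry, the set of translates of a periodic signal whose nonzero harmonics are $1,\dots,m$.

We identify $M$ with $S^k$. By symmetry $|y|$ is constant on $M$, and the induced metric is a constant multiple $\kappa_0$ of the round one. The potentials are therefore exactly the polynomials of degree at most $m$ in $\xi$. Restricting to great circles shows that their zeros have order at most $2m$. The power $e_p^m$ of $e_p(\xi)=1-p\cdot\xi$ attains this order, so $R=m$.

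Theorem~\ref{thm:lower} is not yet sharp here, because a hop must spend one degree on its second point of contact. The following refinement of Eq.~\eqref{eq:thin}, proved in Appendix~\ref{app:sphere}, accounts for this.

\begin{lemma}[One degree is lost]\label{lem:sphere}
For bandwidth $m\ge2$, for all $h$, and for all $f$ with minimum $0$ and $\|f\|$ large,
\[
W(f)\ge\|f\|^{1/(3m)},\qquad P_h(\Omega_f)\le C\,W(h)\Big(\frac{\log W(f)}{W(f)}\Big)^{1/(m-1)} .
\]
\end{lemma}

\begin{theorem}[The doubly logarithmic law]\label{thm:band}
Let $M$ have bandwidth $m$ and any dimension $k\ge1$. If $m\ge3$, then for every $y\in M$,
\[
D_y(\lambda)=\frac{\pi}{\log(m-1)}\log\log\lambda+O(1).
\]
If $m\ge2$, then $\dist(\lambda f_p,\lambda f_q)\to\pi$ for all distinct $p,q\in M$.
\end{theorem}

\begin{proof}
For the upper bound, take $p=y$ and $q\perp p$ in $S^k$. Proposition~\ref{prop:ladder} applies with $r=m-1$ and
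\[
a=e_p,\qquad b=e_q,\qquad v=e_p^{m-1}e_q,\qquad v'=e_pe_q^{m-1}.
\]
For the lower bound, suppose that $W(h)=x$ and $W(f)=x^{m-1}(\log x)^{2m-1}$. Then $\|f\|\ge cx^2$ by Eq.~\eqref{eq:W}, and Lemma~\ref{lem:sphere} gives $P_h(\Omega_f)\le C/\log^2x$. The same lemma gives $W(\lambda f_y)\ge\lambda^c$. By Eq.~\eqref{eq:tail}, Lemma~\ref{lem:levels} applies with $S=W$ and $r=m-1$.

For the last claim, $u=\kappa_0e_pe_q/e_p(q)$ is a $1$-link matching $f_p$ and $f_q$. Lemma~\ref{lem:hop}(i) bounds the distance by $\pi+o(1)$. The two posteriors concentrate at different points, so their overlap tends to zero, and Eq.~\eqref{eq:hellinger} gives the reverse bound.
\end{proof}

\subsection{Generic data manifolds}

We now fix an abstract manifold $M$ and vary its embedding in $\R^d$. A property is \emph{generic} if it holds on a countable intersection of dense open sets of embeddings, in the $C^\infty$ topology. Call an embedding \emph{ample} if, for any distinct $p,q,q'\in M$, the restriction of a linear function can have any prescribed $4$-jet at $p$, $1$-jet at $q$ and value at $q'$.

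\begin{lemma}[Generic embeddings]\label{lem:generic}
Let $d\ge d_0:=\binom{k+4}{4}+4k+2$. A generic embedding is ample and has $R<\infty$. Moreover, either $R=1$, or some potential satisfies $v_0\asymp\rho_p^4$ on $M$ for some $p$.
\end{lemma}

The proof is in Appendix~\ref{app:generic}. The next lemma produces the second point of contact that a hop needs.

\begin{lemma}[A second contact]\label{lem:second}
Let the embedding be ample, let $r\in\{1,2\}$, and let $v_0\asymp\rho_p^{2r}$ be a potential. Then there is an $r$-link from $p$ to some $q$.
\end{lemma}

\begin{proof}
Let $(\ell_i)$ be a basis of the linear functions whose $4$-jet on $M$ vanishes at $p$, and put $\Phi=(\ell_i/v_0)_i$. This map is smooth on $M\setminus\{p\}$ and tends to $0$ at $p$. By ampleness, a combination of the $\ell_i$ can vanish at a given point of $M\setminus\{p\}$ while having any differential there and any value at another such point. Hence $\Phi$ is an injective immersion of $M\setminus\{p\}$.

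Let $q$ maximize $|\Phi|$, and define
\[
v=v_0\Big(1-\frac{\Phi\cdot\Phi(q)}{|\Phi(q)|^2}\Big)\ \ge\ v_0\,\frac{|\Phi-\Phi(q)|^2}{2|\Phi(q)|^2}.
\]
The inequality uses $|\Phi|\le|\Phi(q)|$. The function $v$ is a potential, since $v-v_0$ is linear. It satisfies $v\sim v_0$ at $p$, has a nondegenerate zero at $q$, and is positive elsewhere.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:generic}
For a generic embedding of $M$ in $\R^d$ with $d\ge d_0$, Eq.~\eqref{eq:intro3} holds for every $y\in M$. In both cases,
\begin{equation}\label{eq:bounded}
\limsup_{\lambda\to\infty}\ \sup_{p,q\in M}\dist(\lambda f_p,\lambda f_q)<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Take an embedding as in Lemma~\ref{lem:generic}. For each $p$, Lemma~\ref{lem:second} with $v_0=f_p$ gives a $1$-link $u$ to some $q$. For $p'$ near $p$, subtract from $u$ a linear function that has the $1$-jet of $u$ at $p'$ and zero $1$-jet at $q$. By ampleness, this correction can be chosen to tend to $0$ as $p'\to p$. The result stays uniformly convex in fixed charts around $p$ and $q$, and positive outside them. It is therefore a $1$-link between $p'$ and $q$, with uniform constants. By Lemma~\ref{lem:hop}(i), $\dist(\lambda f_{p'},\lambda f_q)\le C$ for all $p'$ in a neighbourhood of $p$. Finitely many such neighbourhoods cover the connected manifold $M$, which proves Eq.~\eqref{eq:bounded}.

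Theorem~\ref{thm:lower} gives the case $R=1$ and the lower bound for $R\ge2$. If $R\ge2$, Lemmas~\ref{lem:generic} and \ref{lem:second} give a $2$-link $v$ from some $p$ to some $q$. Choose a linear function $\ell$ with the $2$-jet of $f_p$ at $p$ and zero $1$-jet at $q$. For small $\varepsilon>0$, $v+\varepsilon\ell$ is a $1$-link between the same points. By Lemma~\ref{lem:hop}(ii) and Eq.~\eqref{eq:bounded}, each step of
\[
\lambda f_y\ \longrightarrow\ \lambda f_p\ \longrightarrow\ Nf_q\ \longrightarrow\ Nf_y,\qquad N=\lambda^2/\log\lambda,
\]
has bounded cost. Thus $D_y(\lambda^2/\log\lambda)\le D_y(\lambda)+C$, and Eq.~\eqref{eq:count} gives $D_y(\lambda)\le C\log\log\lambda$.
\end{proof}

Both alternatives occur (Appendix~\ref{app:examples}). Genericity cannot be dropped from the theorem. For bandwidth $m=2$ we have $R=2$, yet Lemma~\ref{lem:sphere} shows that the levels $W=x$ and $W=x\log^3x$ are at distance at least $\pi-o(1)$. Hence $D_y(\lambda)\ge c\log\lambda/\log\log\lambda$ in that case.

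\section{Consequences for Edit Distances and High-Dimensional Data}\label{sec:consequences}

We record what the theorems imply for the edit distance, and then show that the shortcuts improve with more coordinates and survive a small amount of ambient noise.

\subsection{The edit distance saturates}

The diffusion edit distance of \cite{Karczewski} is the length of a shortest spacetime path between two data points anchored at a small noise level. For the exact posteriors, with anchors $x/\alpha_t=p$ and $x/\alpha_t=q$, it is $\dist(\lambda f_p,\lambda f_q)$. For standard Gaussian data in $\R^d$, hyperbolic geometry gives $\sqrt{2d}\,\log\lambda+O(1)$ when $p\ne q$, and the shortest path adds noise and then removes it. For generic manifolds of high codimension, Eq.~\eqref{eq:bounded} shows that the edit distance does not diverge at all. For band-limited signals, Theorem~\ref{thm:band} shows that its limit records only whether the two signals are equal.

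\subsection{More coordinates shorten the distance}

\begin{corollary}[Rich features]\label{cor:features}
Let $\phi_1,\phi_2,\dots$ have dense span in $C^\infty(M)$, as Laplace eigenfunctions do. Fix $p\in M$ and an integer $r\ge2$. For all sufficiently large $d$, the embedding $(\phi_1,\dots,\phi_d)$ satisfies $D_p(\lambda)\le\frac{\pi}{\log r}\log\log\lambda+C_d$.
\end{corollary}

\begin{proof}
By density the map is an embedding for large $d$. Fix $q\ne p$ and smooth functions $a,b\ge0$ whose only zeros are nondegenerate ones at $p$ and $q$ respectively, scaled so that $a(q)=b(p)=1$. Approximate each of $a$, $b$, $a^rb$ and $ab^r$ in $C^{2r+1}$ by a finite combination of the $\phi_i$ with the same $2r$-jets at $p$ and $q$. This is possible because the span is dense and the jet conditions are finite in number. The error is at most an arbitrarily small multiple of $(ab)^r$. The four approximants therefore satisfy the hypotheses of Proposition~\ref{prop:ladder}.
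\end{proof}

\subsection{Data near a manifold}

\begin{corollary}[Thickened data]
The upper bounds on $D_y(\lambda)$ in Theorems~\ref{thm:band} and \ref{thm:generic} and Corollary~\ref{cor:features} also hold for $\Pd*\mathcal N(0,\varepsilon^2I)$ in the range $C\le\lambda\le1/\varepsilon$, with constants independent of $\varepsilon$.
\end{corollary}

\begin{proof}
Write the thickened datum as $y'=y+\varepsilon z$ with $z$ standard Gaussian, and put $(\tilde\theta,\tilde\beta)=(\theta,\beta)/(1+\varepsilon^2\beta)$. Under the posterior with parameter $(\theta,\beta)$, the variable $y$ follows the unthickened posterior with parameter $(\tilde\theta,\tilde\beta)$, and
\[
y'\mid y\ \sim\ \mathcal N\big(y+\varepsilon^2(\tilde\theta-\tilde\beta y),\ \varepsilon^2(1-\varepsilon^2\tilde\beta)I\big).
\]
By the chain rule and monotonicity of Fisher information, the thickened metric exceeds the original one by at most $C\varepsilon^2(|d\tilde\theta|^2+d\tilde\beta^2)$ wherever $\varepsilon^2\tilde\beta\le\frac12$. Follow our path to SNR $\lambda/(1+\varepsilon^2\lambda)$ in the coordinates $(\tilde\theta,\tilde\beta)$. Its Euclidean length is $O(\sum_jx_j)=O(\lambda)$. It therefore stays in that region, and its length increases by $O(\varepsilon\lambda)=O(1)$.
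\end{proof}

\section{Discussion}\label{sec:discussion}

The loss floor averages the metric over noisy states that the corruption actually produces. At high SNR these lie close to the data, where only the dimension matters. The distance is an infimum over all latent states, including those equidistant from separate parts of the data, where the order of contact matters instead.

\subsection{Scope and relation to prior work}

The spacetime metric and the edit distance are due to \cite{Karczewski}, and the cone picture and the link to the loss floor to \cite{RajuZhang}. Closed-form Fisher--Rao distances are known for special families, and Eq.~\eqref{eq:hellinger} is a classical general bound; see \cite{Nielsen} for an account of such formulas and bounds. Middleton et al.\ \cite{Middleton} split the spacetime metric into within-class and between-class parts, and note that a path between different pure classes has length at least $\pi$. Theorem~\ref{thm:band} shows that on a connected manifold this value can be the entire limiting distance, for every pair of points. We know of no earlier asymptotics for $D_y(\lambda)$ on general data manifolds, nor of an earlier doubly logarithmic law for a fixed exponential family.

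The closest precedent for the three segments of Lemma~\ref{lem:hop} comes from finite-time thermodynamics. Rolandi, Abiuso and Perarnau-Llobet \cite{Rolandi} use a three-step protocol to erase $n$ spins along a path of bounded Fisher--Rao length, and they extend it to layered systems. Their system grows with $n$, and its interactions are designed for the purpose. Here the family is fixed, the gain comes from unequal orders of contact, and the same two sites are reused indefinitely. The sublevel set estimate, the transversality theorem and the farthest-point argument in Lemma~\ref{lem:second} are standard tools.

\subsection{Limitations}

The results are asymptotic in $\lambda$ for fixed data. We have not tracked the additive constants, so we do not claim that the shortcuts win at the noise levels used in practice. They also pass through states that a trained network rarely sees. There is thus no conflict with the numerical geodesics of \cite{Karczewski}, and the paths do not provide a sampler. The threshold $d_0$ comes from a crude dimension count. For generic data we determine only the order of growth, and leave open whether $D_y(\lambda)/\log\log\lambda$ converges when $R\ge2$.

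\subsection{Concluding remarks}

The same metric gives a loss floor of order $\log\lambda$ and a distance from noise to data that can be of order $\log\log\lambda$. Proposition~\ref{prop:tube} shows that the logarithmic rate, with its dependence on dimension, returns when paths are kept near the data. An application that reads spacetime distance as a cost of denoising should impose such a restriction explicitly.

\appendix

\section{The Sublevel Estimate for Band-Limited Signals}\label{app:sphere}

This appendix proves Lemma~\ref{lem:sphere}. We find a point of $\Omega_f$ where $f$ is steep, show that $\Omega_f$ is short on a family of circles through that point, and integrate over the circles. We use the unit round metric, which changes $W$ by at most a constant factor.

\subsection{A steep point}

Equations~\eqref{eq:tail} and \eqref{eq:thin} with $h=f$ give $\frac12\le CW(f)(T_f/\|f\|)^{1/(2m)}$. Hence $W(f)\ge\|f\|^{1/(3m)}$ for large $\|f\|$, and so $T_f\le C\log W(f)$. Since $|\nabla f|\le C\|f\|$, Eq.~\eqref{eq:tail} also gives
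\[
W(f)\le C+\E_f|\nabla f|\le C'+\max_{\Omega_f}|\nabla f| .
\]
We may therefore fix $q\in\Omega_f$ with $|\nabla f(q)|\ge W(f)/2$.

\subsection{Circles through the steep point}

Let $\Gamma\subset S^k$ be a circle through $q$ tangent to $\nabla f(q)$, with Euclidean radius $\varrho\le1$. Let $\vartheta$ be the angle on $\Gamma$, measured from $q$. On $\Gamma$, $f$ is a nonnegative trigonometric polynomial of degree at most $m$. By the Fej\'er--Riesz theorem \cite[Theorem 1.2.1]{Szego}, it equals $|G(e^{i\vartheta})|^2$ for a polynomial $G$ of degree at most $m$.

Suppose that $\Gamma\cap\Omega_f$ has angular measure $L>0$. Regarding it as a subset of the unit circle, greedily choose points $\zeta_1,\dots,\zeta_m$ in it so that $1,\zeta_1,\dots,\zeta_m$ have mutual angular distance at least $L/(4m)$. Lagrange interpolation of $(G(\zeta)-G(1))/(\zeta-1)$ gives
\[
G'(1)=\sum_{i=1}^m\frac{G(\zeta_i)-G(1)}{\zeta_i-1}\prod_{j\ne i}\frac{1-\zeta_j}{\zeta_i-\zeta_j}.
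\]
Each factor in the product has modulus at most $1+|1-\zeta_i|/|\zeta_i-\zeta_j|\le C|1-\zeta_i|/L$. The $i$th term is thus at most $C\sqrt{T_f}\,|1-\zeta_i|^{m-2}L^{1-m}$. Since $m\ge2$,
\[
\varrho\,|\nabla f(q)|\le2|G(1)||G'(1)|\le CT_fL^{1-m}.
\]
It follows that $(\varrho L)^{m-1}\le C\varrho^{m-2}T_f/W(f)$. So on every such circle, $\Omega_f$ has arc length at most
\[
L_*:=C\big(\log W(f)/W(f)\big)^{1/(m-1)} .
\]

\subsection{Integration over the circles}

It remains to show that $P_h(\Omega_f)\le CL_*W(h)$. For $k=1$ this follows from $\sup\varphi_h\le W(h)$.

For $k\ge2$, project stereographically from $q$. The circles become the lines parallel to one axis, which we take as the $t$-axis of $x=(t,z)\in\R\times\R^{k-1}$. The metric is $\omega^2|dx|^2$ with $\omega=2/(1+|x|^2)$, and $\partial_t\omega=-t\omega^2$. Since $\int\mathbf 1_{\Omega_f}\omega\,dt\le L_*$ on each line, and $\varphi_h\omega^{k-1}$ vanishes at infinity,
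\begin{align*}
P_h(\Omega_f)&\le L_*\int\sup_t\big(\varphi_h\omega^{k-1}\big)\,dz\le L_*\int\big|\partial_t(\varphi_h\omega^{k-1})\big|\,dx\\
&\le L_*\Big(\int_{S^k}|\nabla\varphi_h|+(k-1)\int_{S^k}|x|\,\varphi_h\Big).
\end{align*}
If $\psi$ is the spherical distance to $q$, then $|x|=\cot(\psi/2)$. The vector field $X=(1+\cos\psi)\partial_\psi$ has norm at most $2$ and divergence $(k-1)\cot(\psi/2)-k\sin\psi$. Integrate $\varphi_h\operatorname{div}X$ by parts. The boundary terms at the poles vanish because $k\ge2$, so
\[
(k-1)\int_{S^k}|x|\,\varphi_h\le k+2\int_{S^k}|\nabla\varphi_h| .
\]
This completes the proof of Lemma~\ref{lem:sphere}. \qed

\section{Generic Embeddings and Examples}

We use the following form of the multijet transversality theorem \cite[Chapter II, Theorem 4.13]{GG}. Consider the space of jets of a fixed order of maps $M\to\R^d$ at $n$ distinct points. If a subset is a finite union of submanifolds of codimension greater than $nk$, then the jets of a generic map avoid it.

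\subsection{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

\emph{Ampleness.} At three distinct points, the relevant jets of the coordinate functions form a $d\times n_0$ matrix with $n_0=\binom{k+4}4+k+2$. Matrices of rank less than $n_0$ have codimension $d-n_0+1>3k$, so a generic embedding is ample.

\emph{Finite contact order.} Let $Q\ne0$ be as in Eq.~\eqref{eq:Q}, with $Q(p)=0$. If $\nabla Q(p)=0$, then $Q=\beta f_p$ vanishes to order exactly $2$ on $M$. Otherwise $\{Q=0\}$ is a sphere or hyperplane, and these form a family of dimension $d+1$. For a fixed such $Q$, the vanishing of the $j$-jet of $Q|_M$ imposes $\binom{k+j}k$ independent conditions on the $j$-jet of the embedding. The jets for which some such $Q$ exists therefore form a semialgebraic set of codimension at least $\binom{k+j}k-d-1$. So, generically, no $Q\ne0$ vanishes on $M$ to order greater than $j\ge2$ at any point, provided that
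\begin{equation}\label{eq:type}
\tbinom{k+j}{k}>d+1+k .
\end{equation}
In particular $R<\infty$.

\emph{The alternative.} Let $\mathcal A$ be the set of embeddings for which no $Q\ne0$ is nonnegative on $M$ with vanishing $2$-jet on $M$ at some point. It is open, by compactness of $M$ and of the set of normalized $Q$. Its members have $R=1$.

Let $\mathcal B$ be the set of embeddings for which, at some $p$, there is a potential $v_0\asymp\rho_p^4$ and linear functions realize every $3$-jet at $p$. It is also open. After a small perturbation of the embedding, a small linear correction restores the vanishing of the $3$-jet of $v_0$. The quartic Taylor form stays positive definite, and $v_0$ stays positive away from $p$.

It suffices to approximate any embedding outside $\mathcal A$ by embeddings in $\mathcal B$, for then $\mathcal A\cup\mathcal B$ is open and dense. Let $Q$ and $p$ violate the definition of $\mathcal A$. Nonnegativity forces $Q|_M=O(\rho_p^4)$, and $\nabla Q(p)\ne0$ as above. A critical point of the convex function $Q$ would be a global minimum, where $Q<0$. Hence $\nabla Q$ vanishes nowhere on $M$. Move each $y\in M$ to
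\[
y+\varepsilon|y-p|^4\nabla Q(y).
\]
This increases $Q$ by an amount comparable to $\varepsilon\rho_p^4$, so the new embedding has $Q|_M\asymp\rho_p^4$.

Near $p$, the function $Q$ and some $d-1$ Cartesian coordinates form a chart of $\R^d$. Perturb the embedding near $p$ in these $d-1$ chart coordinates only. This leaves $Q|_M$ unchanged. Since $d-1\ge\binom{k+3}3$, an arbitrarily small perturbation makes the $3$-jets of these coordinates span all $3$-jets at $p$. The result lies in $\mathcal B$. \qed

\subsection{Examples}\label{app:examples}

\emph{Extremal curves for Theorem~\ref{thm:lower}.} Fix $R\ge2$, and take the two congruent short arcs
\[
t\mapsto(t^{2R},\,t^2,\,t+t^2),\qquad t\mapsto(t^2,\,t^{2R},\,1+t+t^2)
\]
through $p=(0,0,0)$ and $q=(0,0,1)$. On the first arc, the functions $1$, $y_3$, $y_2$, $|y|^2-y_2$ and $y_1$ vanish at $p$ to the distinct orders $0,1,2,3,2R$. So $Q$ is determined by its $2R$-jet along the arc at $p$, and likewise at $q$. This persists at nearby points and under small perturbations.

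Complete the arcs to an embedded closed curve on which $y_1,y_2>0$ except at $p$ and $q$. Equation~\eqref{eq:type} holds with $j=5$. Take a nearby generic curve and glue it to the original by a cutoff inside the two arcs, keeping the original near $p$ and $q$. On the resulting curve, orders of vanishing are at most $2R$ along the arcs and at most $5$ elsewhere. Zeros of nonnegative potentials have even order, so the contact order is exactly $R$.

Now $y_1$ is an $R$-link from $p$ to $q$, and $y_2$ is an $R$-link from $q$ to $p$. Since $k=1$, positive multiples of them match $f_q$ at $q$ and $f_p$ at $p$, respectively. Proposition~\ref{prop:ladder} gives $D_p(\lambda)\le\frac{\pi}{\log R}\log\log\lambda+C$.

\emph{Both alternatives of Theorem~\ref{thm:generic} occur.} An embedding into a hyperplane lies outside $\mathcal A$. So the open set $\mathcal B$ is nonempty for every $M$ and every $d\ge d_0$.

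For $\mathcal A$, take $k\ge2$ and a large odd $j$. Embed $S^k$ in a unit sphere $S^d$ by the normalized harmonics of degree $j$ alone, and project stereographically to $\R^d$ from a point outside the image. Each $Q\ne0$ then restricts to a positive function times $c+H\not\equiv0$, where $c$ is a constant and $H$ is a harmonic of degree $j$. If $c+H\ge0$, its mean $c$ is positive. At any zero, $\Delta(c+H)=j(j+k-1)c>0$, so the $2$-jet does not vanish. Thus the open set $\mathcal A$ is nonempty for $M=S^k$ and arbitrarily large $d$.

\end{document}
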